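\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Question}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of Gradient Descent Ensembles\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the overfitting of full-batch Gradient Descent (GD) disappears when several runs are averaged, in non-smooth Stochastic Convex Optimization. Suppose GD, with its standard learning rate, is run on $B$ random halves of a sample of size $m$ in dimension $d$. We prove that the worst-case excess risk of the average is
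\[
\tilde\Theta\left(\frac1{\sqrt m}+\min\left\{\frac{d}{Bm},\ \frac1B\sqrt{\frac dm},\ \frac1{\sqrt B}\right\}\right).
\]
The upper bound holds for every approximate empirical risk minimizer, and the lower bound holds for every choice of subsamples and of convex weights. The case $B=1$ is the known sample complexity of GD. When $d=m$ the error decays like $1/B$, quadratically faster than the Monte Carlo error of the average. In that case an ensemble reaches the optimal rate with $\tilde\Theta(m^{3/2})$ gradient steps in total, whereas a single run needs $\Omega(m^2)$. The main ingredient needs no convexity: for any algorithm and any Lipschitz loss, a randomly weighted average of $B$ runs satisfies the classical generalization bound with $d$ replaced by $1+d/B^2$.
\end{abstract}

\section{Introduction}
In Stochastic Convex Optimization (SCO), two algorithms that fit the data equally well can generalize very differently. With $m$ examples, stochastic gradient descent and regularized empirical risk minimization have excess risk $O(1/\sqrt m)$ in every dimension \cite{bousquet,shalev}. A worst-case empirical risk minimizer (ERM) in dimension $d$ has excess risk $\tilde\Theta(d/m+1/\sqrt m)$ \cite{feldman,carmon}. Following \cite{amir,schliserman}, Livni \cite{livni} proved that plain Gradient Descent (GD) attains this worst case. Burla and Livni \cite{burla} then showed that, already in linear dimension, all ERMs can fail together. GD can be repaired by shrinking its learning rate \cite{bassily}, but for $d\ge m$ this raises the number of iterations from $m$ to $m^2$ \cite{livni}.

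There is an older remedy for overfitting, which leaves the algorithm as it is. One trains several times, on random parts of the data, and averages the results. This is Breiman's \emph{bagging} \cite{breiman}. Its cost is the number $B$ of runs, and so we ask how many runs of an overfitting algorithm it takes to cancel a given amount of overparameterization.

Earlier work describes the two ends of this tradeoff. The case $B=1$ is the one above. At the other end, Soloff, Barber and Willett \cite{soloff} showed that bagging any algorithm with bounded outputs in a Hilbert space is stable at scale $1/\sqrt m+1/\sqrt B$. The second term is the Monte Carlo error of the average, and it is of this order even in one dimension. An analysis that pays for it needs $B\approx m$ runs to reach the optimal rate. For GD this means $m^2$ steps again. Other guarantees for averaging use additional structure, such as smoothness and strong convexity \cite{zhang}, or realizable binary classification \cite{larsen}.

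We find the whole tradeoff, up to logarithmic factors. The worst-case excess risk of an ensemble of $B$ runs is $\tilde\Theta(1/\sqrt m+\Delta)$, where
\begin{equation}\label{eq:rate}
\Delta=\Delta(d,m,B)=\min\left\{\frac{d}{Bm},\ \frac1B\sqrt{\frac dm},\ \frac1{\sqrt B}\right\}.
\end{equation}
The three terms are active for $d\le m$, for $m\le d\le Bm$, and for $d\ge Bm$, respectively. Thus the Monte Carlo error shows up in the risk only when $d\ge Bm$. Below that threshold, overfitting decays like $1/B$. The cost of reaching the optimal rate $1/\sqrt m$ is as follows, again up to logarithms.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
dimension & $d\le\sqrt m$ & $\sqrt m\le d\le m$ & $m\le d\le m^2$ & $d\ge m^2$\\\hline
runs of standard GD & $1$ & $d/\sqrt m$ & $\sqrt d$ & $m$\\
gradient steps in total & $m$ & $d\sqrt m$ & $m\sqrt d$ & $m^2$
\end{tabular}
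\end{center}
Each entry is both sufficient and necessary. The last row stays optimal even if the learning rate and the number of iterations are tuned together with $B$.

The dimension-free upper bound $1/\sqrt B$ follows in a few lines from the stability bound of \cite{soloff} and Jensen's inequality. The substance of this paper is the other two terms of \eqref{eq:rate}, together with the matching lower bound.

\section{Background}\label{sec:background}
We work in the setting of \cite{shalev,livni}. The domain $\W$ is the Euclidean unit ball of $\R^d$, and $\Z$ is a finite set of examples. Unless stated otherwise, the loss $f(w,z)$ is convex and $1$-Lipschitz in $w$. A first order oracle is a map $\mathcal O_z(w)\in\partial f(w,z)$. We write $c,C$ for positive universal constants that may change from line to line, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural.

\subsection*{Learning}
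The learner sees $S=(z_1,\dots,z_m)$, drawn i.i.d.\ from an unknown distribution $D$. The population risk and the empirical risk are
\[
F(w)=\E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1{|S|}\sum_{z\in S}f(w,z).
\]
We fix a minimizer $w^\star$ of $F$ over $\W$, and call $F(w)-F(w^\star)$ the excess risk of $w$. An algorithm $A$ is a map from finite samples to $\W$, with $A(\emptyset)=0$. It is an $\eps$-ERM if $F_S(A(S))\le\min_{\W}F_S+\eps$ for every nonempty $S$. No learner has worst-case expected excess risk below $c/\sqrt m$, even for linear losses in one dimension.

\subsection*{Gradient Descent}
GD has a learning rate $\eta>0$ and a number of iterations $T$. It starts at $w_0=0$ and computes
\[
w_t=\Pi\Big[w_{t-1}-\frac{\eta}{|S|}\sum_{z\in S}\mathcal O_z(w_{t-1})\Big],\qquad \GD(S)=\frac1T\sum_{t=1}^Tw_t,
\]
where $\Pi$ projects onto $\W$. It is an $\eps$-ERM with
\begin{equation}\label{eq:opt}
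\eps=\Theta\left(\min\left\{\eta+\frac1{\eta T},1\right\}\right),
\end{equation}
and this error is attained by a one-dimensional loss that does not depend on $z$ (see \cite{livni}). By \emph{standard} GD we mean $T\ge\max\{m,2\}$ and $\eta=1/\sqrt T$.

\subsection*{Ensembles}
A \emph{subsample} of $S$ is a nonempty sequence of at most $m$ examples from $S$, with repetitions allowed. A \emph{$B$-ensemble} of $A$ outputs $\sum_{b=1}^B\lambda_bA(S_b)$, where $S_1,\dots,S_B$ are subsamples and $\lambda$ is a probability vector. Both may depend on $S$ in any way.

Our upper bounds use the simplest scheme. A \emph{bag} keeps each example of $S$ independently with probability $1/2$. \emph{Bagging} draws $B$ independent bags $S_1,\dots,S_B$ and outputs
\[
\bar w=\frac1B\sum_{b=1}^BA(S_b).
\]

\section{Main Results}
\begin{theorem}\label{thm:upper}
Let $d,m,B\ge1$ and $L=\log(3dmB)$. For every distribution $D$, every convex $1$-Lipschitz loss and every $\eps$-ERM $A$, bagging satisfies
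\[
\E F(\bar w)-F(w^\star)\le C\left(\eps+\frac1{\sqrt m}+\min\left\{\frac{L^4d}{Bm},\ \frac{L^2}{B}\sqrt{\frac dm},\ \frac1{\sqrt B}\right\}\right).
\]
\end{theorem}

GD attains this bound, and no other way of forming the ensemble does better.

\begin{theorem}\label{thm:lower}
Let $d\ge5$, $m,B\ge1$, $T\ge2$ and $\eta>0$. There are a distribution $D$ and a convex $1$-Lipschitz loss in dimension $d$ with the following property. With probability at least $1/2$ over $S\sim D^m$, for every first order oracle, all subsamples $S_1,\dots,S_B$ of $S$, and every probability vector $\lambda$,
\[
F\Big(\sum_{b=1}^B\lambda_b\,\GD(S_b)\Big)-F(0)\ge c\cdot\min\{\eta\sqrt T,1\}\cdot\Delta(d,m,B).
\]
\end{theorem}

In the two corollaries below $d\ge5$, and tildes hide factors that are polylogarithmic in $m$.

\begin{corollary}\label{cor:rate}
The worst-case expected excess risk of bagged standard GD is $\tilde\Theta(1/\sqrt m+\Delta(d,m,B))$. The lower bound holds for every $B$-ensemble of standard GD.
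\end{corollary}

For the upper bound, apply Theorem~\ref{thm:upper} with $\eps=O(1/\sqrt m)$. If $B\ge m$ or $d\ge m^2$ then the term $1/\sqrt B$ suffices, and otherwise $L=O(\log m)$. The lower bound combines Theorem~\ref{thm:lower} with the $c/\sqrt m$ bound for all learners. Empty bags do not matter: we may assume $B\le m$, and then all bags are nonempty with probability at least $1-m2^{-m}\ge1/2$.

Solving for $m$, the sample complexity of $B\le c/\eps^2$ runs at accuracy $\eps$ is
\[
\tilde\Theta\left(\frac1{\eps^2}+\min\left\{\frac{d}{B\eps},\frac{d}{B^2\eps^2}\right\}\right),
\]
and the dependence on $d$ vanishes once $B\ge C/\eps^2$. We next count gradient steps.

\begin{corollary}\label{cor:work}
Let $B^\star=1+\min\{d/\sqrt m,\sqrt d,m\}$. Bagged GD has expected excess risk $O(1/\sqrt m)$ with $T=O(m)$ and $B=\tilde O(B^\star)$. Conversely, for any $\eta$ and $T$, a $B$-ensemble of GD with worst-case expected excess risk $O(1/\sqrt m)$ has $BT=\Omega(mB^\star)$.
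\end{corollary}

The first part is Theorem~\ref{thm:upper}. For the converse we may assume that $m$ is large. When the loss does not depend on $z$ all runs coincide, so \eqref{eq:opt} forces $\eta+1/(\eta T)=O(1/\sqrt m)$. Hence $T=\Omega(m)$ and $\min\{\eta\sqrt T,1\}=\Omega(\sqrt{m/T})$. Theorem~\ref{thm:lower} then gives $\Delta=O(\sqrt T/m)$, that is, $BT=\Omega(\min\{d\sqrt T,\sqrt{dmT},m^2\})$. Together with $T=\Omega(m)$ this is the claim.

Finally, the mechanism behind Theorem~\ref{thm:upper} does not rely on convexity or on optimization.

\begin{theorem}\label{thm:gap}
Let $f$ be any $1$-Lipschitz loss, not necessarily convex, and let $A$ be any algorithm. Let $w^\lambda=\sum_b\lambda_bA(S_b)$, where $S_1,\dots,S_B$ are independent bags and $\lambda$ is an independent uniform point of the probability simplex. Then, with $L=\log(3dmB)$,
\[
\left|\E\big[F(w^\lambda)-F_S(w^\lambda)\big]\right|\le C\left(\frac1{\sqrt m}+\frac{L^2}B\sqrt{\frac dm}\right).
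\]
\end{theorem}

For $B=1$ this is the rate of uniform convergence. Averaging $B$ models divides the dimension in that bound by $B^2$, although all the models are trained on the same data.

\subsection{Discussion}
\paragraph{Many short runs or one long run}
For $m\le d\ll m^2$, a single run of GD needs $\Omega(m^2)$ sequential steps to reach the optimal rate \cite{livni}. By Corollary~\ref{cor:work}, an ensemble needs $\tilde\Theta(m\sqrt d)$ steps in total, and only $O(m)$ of them are sequential. This is consistent with the lower bound for full-batch methods in \cite{never}. That bound concerns much higher dimension, and algorithms that query only the empirical risk of the entire sample.

\paragraph{Comparison with classification}
In realizable PAC learning, logarithmically many bags give the optimal sample complexity \cite{larsen}. In SCO the number is polynomial in $m$ as soon as $d\ge m^{1/2+\Omega(1)}$. Theorem~\ref{thm:lower} covers subsamples that are chosen adaptively, as in boosting, and weights that are tuned on held-out data. It does not cover other ways to merge models.

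\begin{open}
Can a rule that merges the $B$ outputs non-linearly, without further access to the loss, improve on $\Delta(d,m,B)$?
\end{open}

\paragraph{Logarithmic factors}
Our upper bound holds in expectation, and exceeds the lower bound by at most a factor $O(\log^4m)$. We made no attempt to optimize this factor.

\begin{open}
Does Theorem~\ref{thm:upper} hold with $L$ replaced by a constant?
\end{open}

\section{Technical Overview}\label{sec:overview}
Consider $d=m$, where we aim for an error of $1/B+1/\sqrt m$. The average $\bar w$ may be at distance $1/\sqrt B$ from its mean, so Lipschitzness alone is not enough. Our starting point is a count of information. The vector $\bar w$ is described by $\tilde O(d)$ bits, and given $S$ the bags are independent. So $\bar w$ carries only $\tilde O(d/B)$ bits about which examples any one bag contains, even if each run memorizes its bag.

This count says something about a typical training example, which lies in about half of the bags. A test example lies in none of them. For a training example this event has probability $2^{-B}$, and we cannot afford to condition on it. Nor does $\bar w$ hide the sample itself, since it may determine $S$ exactly. The main task is therefore to compare an example that is in no bag with an example that is in every bag.

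\subsection{Replacing the bags one at a time}\label{sec:replace}
We use the following notation in this subsection and in the proofs of its lemmas. Fix $n,d,B\ge1$ and let $L=\log(3dnB)$. A bag from $n$ examples is a vector $s\in\{\pm1\}^n$, where $s_i=1$ means that example $i$ is kept. Fix any map $x:\{\pm1\}^n\to\R^d$ with $\|x(s)\|\le1$. Let $s^1,\dots,s^B$ be uniform in $\{\pm1\}^n$ and let $\tau_1,\dots,\tau_B$ be standard exponential variables, all independent. Write $x_b=x(s^b)$.

\begin{lemma}\label{lem:replace}
Let $\phi_1,\dots,\phi_n:\R^d\to\R$ be $1$-Lipschitz, let $Y=\sum_{b\le B}\tau_bx_b$, and set
\[
\Phi=\frac1n\sum_{i=1}^n\E\phi_i(Y),\qquad \Phi^{\pm}=\frac1n\sum_{i=1}^n\E\big[\phi_i(Y)\mid s^1_i=\dots=s^B_i=\pm1\big].
\]
\begin{enumerate}
\item[(a)] We have $|\Phi^\pm-\Phi|\le C\big(B/\sqrt n+L^2\sqrt{d/n}\big)$.
\item[(b)] If also $\|\nabla\phi_i\|^2\le2\phi_i$ almost everywhere for all $i$, then $\Phi^-\le2\Phi^++C\big(B/\sqrt n+L^4d/n\big)$.
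\end{enumerate}
\end{lemma}

For convex losses the random weights appear only in the analysis, since by Jensen's inequality they can only increase the loss. We prove Lemma~\ref{lem:replace} as in Lindeberg's proof of the central limit theorem, by removing the conditioning from one bag at a time. The bags that are already unconditioned have a law that does not depend on $i$, and they serve as noise that hides the next bag. The following lemma bounds the cost of step $k$.

\begin{lemma}\label{lem:onebag}
Let $1\le k\le B$, let $\zeta\sim N(0,\Id/(dn))$ be independent of everything else, and let $Y_k=\zeta+\sum_{b\le k}\tau_bx_b$. Let $\psi_1,\dots,\psi_n:\R^d\to\R$ be $1$-Lipschitz $C^2$ functions with bounded Hessians. Then
\[
\Big|\frac1n\sum_{i=1}^n\E\big[s^1_i\psi_i(Y_k)\big]\Big|\le C\left(\frac1{\sqrt n}+\frac Lk\sqrt{\frac{dG}{n}}\right),\qquad\text{where }G=\frac1n\sum_{i=1}^n\E\|\nabla\psi_i(Y_k)\|^2 .
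\]
\end{lemma}

The factor $1/k$ is a product of two factors $1/\sqrt k$. One comes from information and the other from variance. They are combined by the next lemma, which is a form of Marton's transportation inequality \cite{marton}, used in the spirit of information-theoretic generalization bounds \cite{xu,steinke}. A short proof is given in Appendix~\ref{app:decouple}.

\begin{lemma}\label{lem:decouple}
Let $s$ be uniform in $\{\pm1\}^n$, let $M$ be a random variable, and let $\mathcal H_M\subseteq\R^n$ be a set determined by $M$, bounded uniformly in $M$. For every random vector $h\in\mathcal H_M$,
\[
\E\ip{s}{h}\le\E\sup_{h'\in\mathcal H_M}\ip{s'}{h'}+\sqrt{8\,I(s;M)\,\E\|h\|^2},
\]
where $s'$ is uniform in $\{\pm1\}^n$ and independent of $M$.
\end{lemma}

The exponential weights bring $\psi_i$ into a form to which this lemma applies. If $\tau$ is standard exponential and $u$ is $C^1$ with bounded derivative, integration by parts gives
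\begin{equation}\label{eq:stein}
\E u(\tau)=u(0)+\E u'(\tau).
\end{equation}
So the effect of the first bag on $\psi_i(Y_k)$ is, in expectation, exactly $\ip{\nabla\psi_i(Y_k)}{x_1}$. This is a linear function of $x_1$, and its coefficient carries $\tilde O(d/k)$ bits about $s^1$. If $x_1,\dots,x_k$ are nearly orthogonal, then by symmetry its second moment is $O(1/k)$, and we are done. In general, some directions are shared by many of the $x_b$. In those directions the random weights of the other bags make $\psi_i$ smooth, and there we apply \eqref{eq:stein} a second time.

\subsection{A code that survives averaging}
The lower bounds of Feldman \cite{feldman} and Livni \cite{livni} use a code with $e^{\Omega(d)}$ words. Each example penalizes a random $p$-fraction of the words. For $p\approx d/m$ some word escapes all the training examples, and the algorithm is led to that word. We need a stronger property, namely that an average of $B$ words is penalized whenever one of them is. This is a robust form of neighborliness of polytopes \cite{donoho}, and compressed sensing provides it with $e^{\Omega(d/B)}$ words. We can then take $p\approx d/(Bm)$. A test example hits about $pB$ of the $B$ words, and $j$ hits cost about $\sqrt j/B$. This gives the three regimes of \eqref{eq:rate}.

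\begin{lemma}\label{lem:code}
There is a universal $c_1>0$ for which the following holds. Let $q,B\ge1$, $\nu=c_1q/B$ and $N=\max\{1,\lfloor e^{\nu-1}\rfloor\}$. There are $v_1,\dots,v_N\in\{\pm1/\sqrt q\}^q$ such that for every $z\subseteq[N]$ and every probability vector $\lambda\in\R^N$ with at most $B$ nonzero entries,
\[
\dist\Big(\sum_{j}\lambda_j(v_j,1),\,K_z\Big)\ge\frac15\Big(\sum_{j\in z}\lambda_j^2\Big)^{1/2},\qquad\text{where } K_z=\Big\{\sum_{j\notin z}\mu_j(v_j,1):\mu_j\ge0\Big\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:code}. To lead GD to a chosen word, we let it bounce between the two edges of a thin planar wedge, with one active wedge per letter. We then use the two devices of \cite{livni}. An extra coordinate records the sample, and convex interpolation makes the trajectory independent of the oracle.

\section{Proof of Theorem~\ref{thm:upper}}
We first derive the theorem from Lemma~\ref{lem:replace}. Lemmas~\ref{lem:replace} and~\ref{lem:onebag} are proved in Sections~\ref{sec:prfreplace} and~\ref{sec:prfonebag}.

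\paragraph{A nonnegative loss}
We center the loss as in \cite{carmon}. Extend each $f(\cdot,z)$ to a convex $1$-Lipschitz function on $\R^d$. By first order optimality there are $g_z\in\partial f(w^\star,z)$, of norm at most $1$, whose mean $g=\E g_z$ satisfies $\ip{g}{w-w^\star}\ge0$ on $\W$. Define
\[
\ell(w,z)=\tfrac1{24}\big(f(w,z)-f(w^\star,z)-\ip{g_z-g}{w-w^\star}\big).
\]
This loss is convex and $\frac18$-Lipschitz, and on $\W$ it takes values in $[0,\frac14]$. Also $\E_z\ell(w,z)=\frac1{24}(F(w)-F(w^\star))$. So it suffices to bound $\E\ell(\bar w,z)$, where $z\sim D$ is a fresh example.

Given i.i.d.\ examples $z_1,\dots,z_n$ and $s\in\{\pm1\}^n$, let $w_s$ be the output of $A$ on $(z_i:s_i=1)$. Since $A$ is an $\eps$-ERM, for uniform $s$ we have
\begin{equation}\label{eq:in}
\frac1n\sum_{i=1}^n\E[\ell(w_s,z_i)\mid s_i=1]=\frac2n\,\E\sum_{i:s_i=1}\ell(w_s,z_i)\le\frac1{24}\Big(\eps+\frac4n\E\Big\|\sum_{i:s_i=1}(g_{z_i}-g)\Big\|\Big)\le\eps+\frac1{\sqrt n}.
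\end{equation}
Now take $n=m+1$. Conditioned on $s^1_i=\dots=s^B_i=-1$, the average $\frac1B\sum_bw_{s^b}$ is the output of bagging on the $m$ examples other than $z_i$. Under this conditioning, then,
\begin{equation}\label{eq:loo}
\Big(\frac1B\sum_{b}w_{s^b},\,z_i\Big)\ \text{ has the same law as }\ (\bar w,z).
\end{equation}

\paragraph{The third term}
Fix the $n$ examples and let $\mu_i^\pm=\E[w_s\mid s_i=\pm1]$. Then $\mu_i^+-\mu_i^-=2\E[s_iw_s]$, so Bessel's inequality gives $\sum_i\|\mu_i^+-\mu_i^-\|^2\le4$. This is the stability bound of \cite{soloff} for our bags. The average in \eqref{eq:loo} is within $1/\sqrt B$ of $\mu_i^-$ in expectation. By convexity, $\ell(\mu_i^+,z_i)\le\E[\ell(w_s,z_i)\mid s_i=1]$. Averaging over $i$ and using \eqref{eq:in},
\[
\E\ell(\bar w,z)\le\eps+\frac3{\sqrt n}+\frac1{\sqrt B}.
\]

\paragraph{The second term}
We make the loss homogeneous by adding a coordinate. Let $x(s)=\frac12(w_s,1)\in\R^{d+1}$. For $w\in\W$ choose $g_{w,i}\in\partial\ell(w,z_i)$ of norm at most $\frac18$, and for $(u,a)\in\R^d\times\R$ put
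\[
\phi_i(u,a)=2\max\Big\{0,\ \sup_{w\in\W}\big(a\,\ell(w,z_i)+\ip{g_{w,i}}{u-aw}\big)\Big\}.
\]
This is a supremum of linear functions of norm at most $2\sqrt{(1/8)^2+(3/8)^2}<1$. So $\phi_i$ is nonnegative, $1$-Lipschitz, convex and positively homogeneous, and hence subadditive. Moreover $\phi_i(\frac12(w,1))=\ell(w,z_i)$ for $w\in\W$. Jensen's inequality and subadditivity give
\begin{equation}\label{eq:sandwich}
B\,\ell\Big(\frac1B\sum_bw_{s^b},z_i\Big)\le\E_\tau\,\phi_i\Big(\sum_b\tau_bx_b\Big)\le\sum_b\ell(w_{s^b},z_i).
\end{equation}
Apply Lemma~\ref{lem:replace} for fixed examples, and then take the expectation over them. Passing from $(d,m)$ to $(d+1,n)$ affects only the constants. By \eqref{eq:in}, \eqref{eq:loo} and \eqref{eq:sandwich}, we have $\E\Phi^-\ge B\,\E\ell(\bar w,z)$ and $\E\Phi^+\le B(\eps+1/\sqrt n)$. Part (a) yields
\[
\E\ell(\bar w,z)\le\eps+C\left(\frac1{\sqrt m}+\frac{L^2}B\sqrt{\frac dm}\right).
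\]

\paragraph{The first term}
Let $\chi(u)=u^2/2$ for $0\le u\le1$ and $\chi(u)=u-1/2$ for $u\ge1$. This function is convex, nondecreasing and $1$-Lipschitz, and
\[
\chi'(u)^2\le2\chi(u),\qquad \chi(u)\le u\le\chi(u)+\min\{u,1\}.
\]
The functions $\chi\circ\phi_i$ are therefore convex and satisfy the assumptions of Lemma~\ref{lem:replace}(b). For these functions the argument above gives $\E\Phi^-\ge\E\chi(B\ell(\bar w,z))$ and $\E\Phi^+\le B(\eps+1/\sqrt n)$. Hence
\[
\E\ell(\bar w,z)\le C\left(\eps+\frac1{\sqrt m}+\frac{L^4d}{Bm}\right)+\E\min\Big\{\ell(\bar w,z),\frac1B\Big\}.
\]
The next claim bounds the last term, and completes the proof of Theorem~\ref{thm:upper}.

\begin{claim}
$\E\min\{\ell(\bar w,z),1/B\}\le C\big(\eps+1/\sqrt m+Ld/(Bm)\big)$.
\end{claim}
\begin{proof}
Let $\mathcal N\subseteq\W$ be a $\frac1m$-net of $\W$ with $\log|\mathcal N|\le d\log(3m)\le Ld$. Write $\xi(w,z)=\min\{\ell(w,z),1/B\}$. Since $e^{-u}\le1-u/2$ on $[0,1]$, every fixed $w\in\W$ satisfies
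\[
\E\exp\Big(B\sum_{i=1}^m\big(\tfrac12\E_z\xi(w,z)-\xi(w,z_i)\big)\Big)\le1.
\]
The expected maximum of the exponent over $\mathcal N$ is thus at most $Ld$. Rounding $\bar w$ to the net, we get
\begin{equation}\label{eq:trunc}
\E\xi(\bar w,z)\le\frac2m\sum_{i=1}^m\E\ell(\bar w,z_i)+\frac{2Ld}{Bm}+\frac3m.
\end{equation}

It remains to bound the training loss of $\bar w$. Fix $S$, let $s^1,\dots,s^B\in\{\pm1\}^m$ be the bags, and let $M\in\mathcal N$ be the rounding of $\bar w$. The bags are independent and $M$ is a symmetric function of them. Therefore $I(s^1;M)\le\frac1BI(s^1,\dots,s^B;M)\le Ld/B$. Define
\[
h_i(w)=\max\{0,\ \ell(M,z_i)+\ip{g_{M,i}}{w-M}\},\qquad H=\frac1m\sum_{i=1}^m\E h_i(w_{s^1}).
\]
On $\W$ we have $0\le h_i(w)\le\ell(w,z_i)\le1$. By symmetry and convexity, $\E h_i(w_{s^1})\ge\E h_i(\bar w)\ge\E\ell(\bar w,z_i)-2/m$.

By the contraction lemma for Rademacher averages \cite[Lemma 26.9]{book}, for fixed $M$,
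\[
\E_{s'}\sup_{w\in\W}\sum_is'_ih_i(w)\le\E_{s'}\Big\|\sum_is_i'g_{M,i}\Big\|\le\sqrt m.
\]
Write $1=(1+s_i^1)-s_i^1$ in the definition of $H$, and apply Lemma~\ref{lem:decouple} to $-s^1$. As $h_i^2\le h_i$,
\[
H\le\frac1m\sum_{i=1}^m\E[\ell(w_s,z_i)\mid s_i=1]+\frac1{\sqrt m}+\sqrt{\frac{8LdH}{Bm}}.
\]
The last term is at most $H/2+4Ld/(Bm)$. Taking the expectation over $S$ and using \eqref{eq:in} with $n=m$ gives $\E H\le2\eps+4/\sqrt m+8Ld/(Bm)$. Together with \eqref{eq:trunc}, this proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:replace}}\label{sec:prfreplace}
Convolve each $\phi_i$ with a smooth probability density supported in a ball of radius $\delta$. This changes its values by at most $\delta$ and makes its Hessian bounded. By Jensen's inequality it preserves both the Lipschitz bound and the condition in (b). As $\delta$ is arbitrary, we may assume that the $\phi_i$ are smooth with bounded Hessians.

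Let $\zeta$ be as in Lemma~\ref{lem:onebag}, and for $0\le k\le B$ define
\[
\Phi_k^\pm=\frac1n\sum_{i=1}^n\E\big[\phi_i(\zeta+Y)\mid s_i^b=\pm1\text{ for all }b>k\big].
\]
Then $\Phi_B^+=\Phi_B^-$. Since $\E\|\zeta\|\le1/\sqrt n$, both $|\Phi_0^\pm-\Phi^\pm|$ and $|\Phi_B^\pm-\Phi|$ are at most $1/\sqrt n$. Fix a sign and $k\ge1$, and average out the conditioned bags:
\[
\psi_i(y)=\E\Big[\phi_i\Big(y+\sum_{b>k}\tau_bx_b\Big)\ \Big|\ s_i^b=\pm1\text{ for all }b>k\Big].
\]
The law of $s^k$ given $s_i^k=\pm1$ has density $1\pm s_i^k$ with respect to the uniform law. Therefore
\[
\Phi_{k-1}^\pm-\Phi_k^\pm=\pm\frac1n\sum_{i=1}^n\E\big[s_i^k\psi_i(Y_k)\big].
\]
By symmetry $s^k$ can be replaced by $s^1$ here, so Lemma~\ref{lem:onebag} applies. We have $G\le1$ and $\sum_{k\le B}1/k\le L$. Summing over $k$ proves (a).

For (b), let $\Phi^*$ be the largest of all the numbers $\Phi_k^\pm$. By Jensen's inequality and the assumption, $G\le2\Phi_k^\pm\le2\Phi^*$ at every step. Summing along the chain $\Phi_0^+,\dots,\Phi_B^+=\Phi_B^-,\dots,\Phi_0^-$ gives
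\[
\Phi^*\le\Phi_0^++C\left(\frac B{\sqrt n}+L^2\sqrt{\frac{d\,\Phi^*}n}\right)\le\Phi_0^++\frac{\Phi^*}2+C\left(\frac B{\sqrt n}+\frac{L^4d}n\right).
\]
Since $\Phi_0^-\le\Phi^*$, part (b) follows. \qed

\subsection{Proof of Lemma~\ref{lem:onebag}}\label{sec:prfonebag}
We may replace all the $\psi_i$ by $-\psi_i$, so it suffices to bound the sum from above. Let $j=\lceil k/2\rceil$. The bags $1,\dots,j$ will hide the first bag, and the bags $j+1,\dots,k$ will smooth the functions.

\paragraph{Step 1: smoothing}
The probability density $\pi(t)=\frac{27}2t^2e^{-3t}$ on $(0,\infty)$ satisfies $\pi(t)\le2e^{-t}$, because $\frac{27}2e^{-2}<2$. So for $j<b\le k$ we can generate $\tau_b$ from a fair coin $\delta_b\in\{0,1\}$. If $\delta_b=1$ we draw it from $\pi$, and otherwise from the density $2e^{-t}-\pi(t)$. Let $\mathcal E=(s^b,\delta_b)_{j<b\le k}$, and define
\[
\bar\psi_i(y)=\E\Big[\psi_i\Big(y+\sum_{j<b\le k}\tau_bx_b\Big)\Bigm|\mathcal E\Big],\qquad
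\Gamma_i(y)=\E\Big[\Big\|\nabla\psi_i\Big(y+\sum_{j<b\le k}\tau_bx_b\Big)\Big\|^2\Bigm|\mathcal E\Big]\le1.
\]
Let $X_1$ be the matrix with columns $x_1,\dots,x_j$, and let $X_2$ be the matrix with columns $\delta_bx_b$ for $j<b\le k$. If $k=1$, take $X_2=0$. We claim that for every $y$,
\begin{equation}\label{eq:smooth}
\|\nabla\bar\psi_i(y)\|^2\le\Gamma_i(y),\qquad\|\nabla^2\bar\psi_i(y)X_2\|_F^2\le9\,\Gamma_i(y).
\end{equation}
The first bound is Jensen's inequality. For the second, note that $-\pi'(t)/\pi(t)=3-2/t$ has mean $0$ and variance $9$ under $\pi$. When $\delta_b=1$, integration by parts in $\tau_b$ gives
\[
\nabla^2\bar\psi_i(y)\,x_b=\E\Big[\Big(3-\frac2{\tau_b}\Big)\nabla\psi_i\Big(y+\sum_{j<b'\le k}\tau_{b'}x_{b'}\Big)\Bigm|\mathcal E\Big].
\]
Given $\mathcal E$, the variables $(3-2/\tau_b)/3$ with $\delta_b=1$ are orthonormal. Bessel's inequality now gives \eqref{eq:smooth}.

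\paragraph{Step 2: expanding in the first bag}
Put
\[
R=(\Id+X_2X_2^\top)^{-1},\qquad U=\zeta+\sum_{b\le j}\tau_bx_b,\qquad U'=U-\tau_1x_1,\qquad M=(U,\mathcal E).
\]
Then $\Id-R=X_2X_2^\top R$, and the matrices $R^{1/2}$, $\Id-R$ and $X_2^\top R^{1/2}$ have operator norm at most $1$. Also $\E[s_i^1\psi_i(Y_k)]=\E[s^1_i\bar\psi_i(U)]$. We apply \eqref{eq:stein} twice in the variable $\tau_1$:
\begin{align*}
\E_{\tau_1}\bar\psi_i(U)&=\bar\psi_i(U')+\E_{\tau_1}\ip{\nabla\bar\psi_i(U)}{Rx_1}+\E_{\tau_1}\ip{\nabla\bar\psi_i(U)}{(\Id-R)x_1},\\
\E_{\tau_1}\ip{\nabla\bar\psi_i(U)}{(\Id-R)x_1}&=\ip{\nabla\bar\psi_i(U')}{(\Id-R)x_1}+\E_{\tau_1}\big[x_1^\top\nabla^2\bar\psi_i(U)(\Id-R)x_1\big].
\end{align*}
Define a quadratic function, which is determined by $M$:
\[
h_i(x)=\ip{a_i}{x}+x^\top H_ix,\qquad a_i=R\nabla\bar\psi_i(U),\qquad H_i=\nabla^2\bar\psi_i(U)X_2X_2^\top R.
\]
The pair $(U',\mathcal E)$ is independent of $s^1$, so $\E[s_i^1\bar\psi_i(U')]=0$. For the same reason,
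\[
\E\sum_is_i^1\ip{\nabla\bar\psi_i(U')}{(\Id-R)x_1}\le\E\Big\|\sum_is_i^1\nabla\bar\psi_i(U')\Big\|\le\sqrt n.
\]
By \eqref{eq:smooth}, $\|a_i\|\le1$ and $\|H_i\|_F\le3$. Hence, for uniform $s'$ independent of $M$,
\[
\E\sup_{\|x\|\le1}\sum_is_i'h_i(x)\le\E\Big\|\sum_is_i'a_i\Big\|+\E\Big\|\sum_is_i'H_i\Big\|_F\le4\sqrt n.
\]
Lemma~\ref{lem:decouple}, applied to the vector $(h_i(x_1))_{i\le n}$, gives
\begin{equation}\label{eq:product}
\frac1n\sum_i\E[s_i^1\psi_i(Y_k)]\le\frac5{\sqrt n}+\sqrt{\frac{8\,I(s^1;M)\,\sigma^2}n},\qquad\text{where }\sigma^2=\frac1n\sum_i\E h_i(x_1)^2.
\end{equation}

\paragraph{Step 3: the information}
The variable $\mathcal E$ is independent of $(s^1,U)$. The pairs $(s^b,\tau_b)_{b\le j}$ are i.i.d., and $U$ is symmetric in them. Finally, $U$ is the output of a Gaussian channel with noise variance $1/(dn)$ per coordinate, whose input satisfies $\E\|U-\zeta\|^2\le\E(\sum_{b\le j}\tau_b)^2\le2k^2$. The capacity bound for this channel gives
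\begin{equation}\label{eq:info}
I(s^1;M)=I(s^1;U)\le\frac1jI(s^1,\dots,s^j;U)\le\frac d{2j}\log(1+2k^2n)\le\frac{Ld}j.
\end{equation}

\paragraph{Step 4: the variance}
Let $\kappa=\|R^{1/2}X_1\|_{\mathrm{op}}^2$. Since $\|x_b\|\le1$, the bounds \eqref{eq:smooth} imply
\[
\sum_{b\le j}h_i(x_b)^2\le2\|X_1^\top R\nabla\bar\psi_i(U)\|^2+2\big\|(\nabla^2\bar\psi_i(U)X_2)(X_2^\top R^{1/2})(R^{1/2}X_1)\big\|_F^2\le20\,\kappa\,\Gamma_i(U).
\]
The $j$ terms on the left have the same expectation, by the symmetry noted in Step 3. So
\begin{equation}\label{eq:var1}
\E h_i(x_1)^2\le\frac{20}j\,\E[\kappa\,\Gamma_i(U)].
\end{equation}

To bound $\kappa$, let $\Lambda$ be the largest eigenvalue of $\frac14\sum_{b=2}^jx_bx_b^\top-X_2X_2^\top$. Then $X_1X_1^\top\preceq(1+4\Lambda)\Id+4X_2X_2^\top$, and so $\kappa\le4+4\Lambda_+$. We use the following inequality of Tropp \cite[Lemma 3.4]{tropp}: independent random symmetric matrices $Z_b$ satisfy
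\[
\E\operatorname{tr}\exp\Big(\sum_bZ_b\Big)\le\operatorname{tr}\exp\Big(\sum_b\log\E e^{Z_b}\Big).
\]
For a random matrix $0\preceq P\preceq\Id$ and real $\theta$, convexity gives $\log\E e^{\theta P}\preceq\E e^{\theta P}-\Id\preceq(e^\theta-1)\E P$. With $\Sigma=\E x_1x_1^\top$ we obtain
\[
\E e^\Lambda\le\operatorname{tr}\exp\Big(\Big[(j-1)(e^{1/4}-1)-(k-j)\frac{1-e^{-1}}2\Big]\Sigma\Big)\le d,
\]
because $j-1\le k-j$ and $e^{1/4}-1<0.3<(1-e^{-1})/2$. Now $\kappa\le16L+4e^{\Lambda-3L}$, while $\Gamma_i\le1$ and $\frac1n\sum_i\E\Gamma_i(U)=G$. Thus \eqref{eq:var1} gives
\[
\sigma^2\le\frac{20}j\big(16LG+4de^{-3L}\big).
\]
Multiply this by \eqref{eq:info}. As $j\ge k/2$ and $Ld^2e^{-3L}\le1$, we get $I(s^1;M)\,\sigma^2\le C(L^2dG/k^2+1)$. Substituting into \eqref{eq:product} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Let $q=\lfloor(d-1)/4\rfloor\ge d/8$. We use $4q+1$ coordinates, written $w=(x,y)\in\R^{4q}\times\R$, and ignore the rest. Take $\nu$, $N$, the words $v_j$ and the cones $K_z$ from Lemma~\ref{lem:code}.

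\paragraph{The distribution}
An example is a set $z\subseteq[N]$ that contains each index independently with probability
\[
p=\min\Big\{\frac12,\frac\nu{8m}\Big\}.
\]
Call a nonempty sample of size at most $m$ \emph{admissible} if some index lies in none of its examples. A fixed index is missed by $S\sim D^m$ with probability $(1-p)^m\ge e^{-2pm}\ge e^{-\nu/4}$. If $\nu<2$, this is more than $1/2$. If $\nu\ge2$, then $N\ge e^{\nu/4}$, and some index is missed with probability at least $1-1/e$. So $S$ is admissible with probability at least $1/2$, and in that case all its subsamples are admissible too.

\paragraph{A planar trajectory}
Define $\theta\in(0,\pi/8]$ by $\tan2\theta=1/\sqrt T$, and for $0\le t\le T$ let
\[
r_0=\tfrac18\min\{\eta\sqrt T,1\},\qquad r_t=r_0(1+1/T)^{t/2},\qquad e_t=(\cos\theta,(-1)^t\sin\theta),\qquad\gamma_t=r_te_t-r_0e_0.
\]
Let $\mathcal C=\{ae_0+be_1-r_0e_0:a,b\ge0\}$. This is a wedge, and the points $\gamma_0=0,\gamma_1,\gamma_2,\dots$ lie alternately on its two edges. Since $r_{t+1}\cos2\theta=r_t$, the step $\gamma_{t+1}-\gamma_t$ is orthogonal to the edge through $\gamma_t$, and it points into the wedge. So $\gamma_t-\gamma_{t+1}$ is an outer normal of $\mathcal C$ at $\gamma_t$. As $r_t\le2r_0$,
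\[
\|\gamma_{t+1}-\gamma_t\|=r_t/\sqrt T\le\eta/4,\qquad\|\gamma_t\|\le3/8.
\]
The first coordinate of $\gamma_t$ is $a_t=(r_t-r_0)\cos\theta\ge0.9\,r_0t/(4T)$. Since $T\ge2$, it follows that $\bar a:=\frac1T\sum_{t=0}^{T-1}a_t\ge r_0/20$.

View $\R^{4q}$ as $2q$ planes, indexed by pairs $(l,\pm)$ with $l\in[q]$, and let $\mathcal P=(\mathcal C/\sqrt q)^{2q}$. For $j\in[N]$, let $x_t^j\in\mathcal P$ be equal to $\gamma_t/\sqrt q$ in the $q$ planes $(l,\operatorname{sign}v_j(l))$, and to zero in the other planes. The vector $(x_t^j-x_{t+1}^j)/\eta$ is an outer normal of $\mathcal P$ at $x_t^j$, and its norm is at most $1/4$. Hence
\begin{equation}\label{eq:normal}
(x_t^j-x_{t+1}^j)/\eta\ \text{ is a subgradient of }\tfrac13\dist(\cdot,\mathcal P)\text{ at }x_t^j.
\end{equation}
Write $x(l,\pm)$ for the first coordinate of $x$ in the plane $(l,\pm)$, and define a linear map into $\R^{q+1}$ by
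\[
Qx=\Big(\big(x(l,+)-x(l,-)\big)_{l\le q},\ \frac1{\sqrt q}\sum_{l\le q}\big(x(l,+)+x(l,-)\big)\Big).
\]
Then $\|Q\|_{\mathrm{op}}\le\sqrt2$ and $Qx_t^j=a_t(v_j,1)$.

\paragraph{The loss}
Choose numbers $\alpha(z)\in(0,1/2)$ that are linearly independent over the rationals. Let $0<\beta\le1/10$ be a small number such that $\eta\beta<1$ is rational. The function
\[
g((x,y),z)=\tfrac13\dist(Qx,K_z)+\tfrac13\dist(x,\mathcal P)+\tfrac\beta2(y-\alpha(z))^2
\]
is convex and $1$-Lipschitz on $\W$. For an admissible sample $S'$, let $j=j(S')$ be the first index it misses, and let $\alpha(S')$ be the mean of $\alpha$ over $S'$. The trajectory we want GD to follow on $S'$ is $w_0=(0,0)$ and
\[
w_t=(x_{t-1}^j,y_t)\quad(1\le t\le T),\qquad\text{where }y_t=\big(1-(1-\eta\beta)^t\big)\alpha(S').
\]
These points are in the interior of $\W$. The number $y_t$ is a combination of the $\alpha(z)$ with rational coefficients, and it determines these coefficients. Their sum determines $t$. For $t\ge1$ their support determines $j$.

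For $z\in S'$ and $0\le t<T$, we prescribe a subgradient of $g(\cdot,z)$ at $w_t$. Its $y$-part is $\beta(y_t-\alpha(z))$. Its $x$-part is $0$ if $t=0$, and is $(x_{t-1}^j-x_t^j)/\eta$ if $t\ge1$. This is a subgradient by \eqref{eq:normal}, and because $j\notin z$, so that both distances vanish at $w_t$. Let $\ell_{S',t,z}$ be the corresponding affine minorant of $g(\cdot,z)$, and define
\[
f(w,z)=\max\Big\{g(w,z)-\beta,\ \max_{S',t}\ell_{S',t,z}(w)\Big\},
\]
where $S'$ ranges over the admissible samples that contain $z$, if there are any, and $0\le t<T$. The loss $f$ is convex and $1$-Lipschitz on $\W$, and $g-\beta\le f\le g$.

Fix $S'$, $z\in S'$ and $t<T$. At $w_t$, the function $\ell_{S',t,z}$ equals $g(w_t,z)$. A minorant based at a point with a different value of $y$ is strictly smaller at $w_t$, by strict convexity of the last term of $g$. A minorant based at a point with the same value of $y$ is identical to $\ell_{S',t,z}$. There are finitely many minorants, so $f(\cdot,z)=\ell_{S',t,z}$ near $w_t$, and every oracle returns the prescribed vector. By induction on $t$, GD on $S'$ follows the trajectory above. The $x$-part of its output is therefore mapped by $Q$ to $\bar a(v_{j(S')},1)$.

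\paragraph{The risk of an ensemble}
Suppose $S$ is admissible, and let $w=(x,y)$ be a convex combination of the outputs of GD on $B$ subsamples. Then $Qx=\bar a\sum_j\lambda'_j(v_j,1)$ for a probability vector $\lambda'$ with at most $B$ nonzero entries. Since $K_z$ is a cone and $F(0)\le\beta$, Lemma~\ref{lem:code} gives
\[
F(w)-F(0)\ge\frac{\bar a}{15}\,\E_z\Big(\sum_{j\in z}(\lambda'_j)^2\Big)^{1/2}-2\beta.
\]
List the nonzero entries of $\lambda'$ and pad the list with zeros to length $B$. The expectation is a convex and symmetric function of this list, so it is smallest when all entries equal $1/B$. It is thus at least $\E\sqrt J/B$, where $J\sim\mathrm{Bin}(B,p)$. By H\"older's inequality,
\[
\frac{\E\sqrt J}B\ge\frac{(\E J)^{3/2}}{B(\E J^2)^{1/2}}\ge\frac p{\sqrt{1+Bp}}\ge\frac1{\sqrt2}\min\Big\{p,\sqrt{\frac pB}\Big\}\ge c\,\Delta(d,m,B).
\]
The last step uses $p\ge c\min\{1,d/(Bm)\}$. Finally, $\bar a\ge\min\{\eta\sqrt T,1\}/160$, and taking $\beta$ small enough proves the theorem. \qed

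\appendix
\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}
Let $p_i=\E[s_i\mid M,s_1,\dots,s_{i-1}]$. The chain rule and Pinsker's inequality give $\sum_i\E p_i^2\le2I(s;M)$. Build $s'$ from $s$ using fresh independent coins: if $s_ip_i>0$, flip $s_i$ with probability $|p_i|/(1+|p_i|)$, and otherwise keep it.

Condition on $M$, on $s_1,\dots,s_{i-1}$ and on the earlier coins. If $p_i=0$, then $s'_i=s_i$ is uniform. Otherwise $s'_i=\operatorname{sign}p_i$ with probability $\frac{1+|p_i|}2\cdot\frac1{1+|p_i|}=\frac12$. So $s'$ is uniform and independent of $M$, and $\E\ip{s'}{h}$ is at most the first term in the lemma. The coins are independent of $(M,s,h)$, so
\[
\E\ip{s-s'}{h}\le2\,\E\sum_i|p_i||h_i|\le\sqrt{8\,I(s;M)\,\E\|h\|^2}.
\]
Adding the two bounds proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
We use the restricted isometry property of random sign matrices, in the following form (\cite[Lemma 5.1]{baraniuk} and a union bound over supports). There is a universal $c_0>0$ such that, whenever $k\log(eN)\le c_0q$, some $q\times N$ matrix $V$ with entries $\pm1/\sqrt q$ satisfies
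\[
\tfrac12\|h\|\le\|Vh\|\le\tfrac32\|h\|\qquad\text{for all $h\in\R^N$ with at most $k$ nonzero entries.}
\]
For $N=1$ this holds with no condition. Take $k=256B$ and $c_1=c_0/256$, so that such a matrix exists, and let $v_1,\dots,v_N$ be its columns.

The rest is the usual argument for stable recovery \cite{candes}. Let $\mu\ge0$ vanish on $z$, and put $h=\mu-\lambda$ and $a=\sum_jh_j$. We must bound $(\|Vh\|^2+a^2)^{1/2}$ from below. The vector $h$ has at most $B$ negative entries, so
\[
\|h\|_1\le|a|+2\sqrt B\,\|h\|.
\]
Sort the entries of $h$ by decreasing absolute value, and cut them into blocks $h^0,h^1,\dots$ of size $k$. Then $\sum_{l\ge1}\|h^l\|\le\|h\|_1/\sqrt k$, and therefore
\[
\|Vh\|\ge\frac{\|h^0\|}2-\frac{3\|h\|_1}{2\sqrt k}\ge\frac{\|h\|}2-\frac{2\|h\|_1}{\sqrt k}\ge\frac{\|h\|}4-\frac{|a|}8.
\]
Hence $\|h\|\le5(\|Vh\|^2+a^2)^{1/2}$. Since $h=-\lambda$ on $z$, the lemma follows. \qed

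\section{Proof of Theorem~\ref{thm:gap}}
Subtracting $f(0,z)$ from the loss does not change the expected gap, so assume $f(0,z)=0$. Fix $S$ and let $e_i(w)=f(w,z_i)-F(w)$. This function is $2$-Lipschitz and vanishes at $0$. On the cone $\{(u,a):\|u\|\le a,\ a>0\}$, define $\phi_i(u,a)=\frac a6e_i(u/a)$. Then
\[
|\phi_i(u,a)-\phi_i(u',a')|\le\frac{|a-a'|}3+\frac{a'}3\Big\|\frac ua-\frac{u'}{a'}\Big\|\le\frac{2|a-a'|+\|u-u'\|}3.
\]
So $\phi_i$ is $1$-Lipschitz, and it extends to a $1$-Lipschitz function on $\R^{d+1}$.

Apply Lemma~\ref{lem:replace}(a) with $n=m$ and $x(s)=\frac12(w_s,1)$. The vector $\lambda=\tau/\sum_b\tau_b$ is uniform on the simplex and independent of $\sum_b\tau_b$. Thus, for any fixed bags, $\E_\tau\phi_i(Y)=\frac B{12}\E_\lambda e_i(w^\lambda)$. Taking the expectation over the bags and over $S$,
\[
\E\Phi=\frac B{12}\,\E\big[F_S(w^\lambda)-F(w^\lambda)\big].
\]
When example $i$ is in no bag, $w^\lambda$ is independent of $z_i$, so $\E\Phi^-=0$. The bound on $|\Phi^--\Phi|$ now gives the theorem. \qed

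\end{document}
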